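# Corner Polyhedra and the Separation Problem: $\Sigma_2^P$-Hardness from One Tableau Row to $n^{3-\varepsilon}$ Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Many general-purpose cutting planes are obtained by selecting a piece of an integer program, such as a basis, a tableau row or a few variables, and solving that piece exactly. Gomory's group and corner cuts and Balas' intersection cuts are the classical examples. This paper determines the complexity of separating these cuts when the selection is part of the problem.

Fix $\varepsilon\in(0,1)$. For 0/1 programs with $n$ variables and polynomially bounded coefficients, we show that it is $\Sigma_2^P$-hard to distinguish a point that violates a group cut from one row of a feasible tableau from a point that satisfies all cuts from all relaxations with $n^{3-\varepsilon}$ inequalities. Hence no class between these extremes has a polynomial-time computable single-level reformulation of its separation problem, unless $NP=co\text{-}NP$. Separation is $\Sigma_2^P$-complete for group, corner and intersection cuts, and the same reduction settles sparse cuts. It is also $\Sigma_2^P$-hard to tell whether one row of some optimal tableau closes the entire integrality gap, or all relaxations with $n^{2-\varepsilon}$ inequalities together close at most a fraction $1/n$ of it. The exponents 3 and 2 are best possible unless $NP=co\text{-}NP$.

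## 1 Introduction

The object of this paper is the *0/1 program*

$$\min\{c^\top x \mid Ax\ge b,\ x\in\mathbb Z^n\},\tag{1}$$

where $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $c\in\mathbb Z^n$, and the bounds $0\le x\le 1$ are among the rows of $Ax\ge b$. We write $\mathcal P=\{x\mid Ax\ge b\}$ for the LP relaxation and $\mathcal P_I$ for its integer hull. The optimal values of $c^\top x$ over these two polytopes are $z_{LP}$ and $z_{IP}$.

Membership in $\mathcal P_I$ has a short certificate, so separation over $\mathcal P_I$ belongs to the first level of the polynomial hierarchy. Lodi et al. [2014] discovered that restricting attention to a *class* of valid inequalities can make matters worse. They viewed separation as a bilevel program in which the leader picks an inequality and the follower computes its right-hand side. For a class of vehicle routing inequalities, they proved that finding a most violated member is $\Sigma_2^P$-hard. They conjectured, informally, that most classes have this hierarchical structure, and that the structure disappears when the follower's problem is easy or its objective agrees with that of the leader.

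We prove a precise version of this picture for general-purpose cuts. Second-level hardness holds for a whole interval of classes, and it holds for the plain question of whether any violated member exists. The interval starts with cuts from a single tableau row and extends to relaxations with almost $n^3$ inequalities. We also show that it essentially ends there.

### 1.1 Corner Polyhedra and Multi-Row Cuts

Gomory [1969] introduced corner polyhedra and their cyclic group relaxations, and Gomory and Johnson [1972] developed the theory of the resulting cuts. Balas [1971] introduced intersection cuts, which Conforti et al. [2010] showed to describe the corner polyhedron. Andersen et al. [2007] revived interest in cuts from several tableau rows. Fischetti and Monaci [2008] and Louveaux et al. [2015] measured the strength of such relaxations computationally. Relaxations by a few aggregated inequalities were studied by Bodur et al. [2018] and Basu and Jiang [2023], and sparse cuts by Dey et al. [2015].

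Optimization over one given corner polyhedron is $NP$-hard [Letchford, 2003]. When the multipliers may be chosen freely, separation is $NP$-complete for Chvátal–Gomory cuts [Eisenbrand, 1999] and for split cuts [Caprara and Letchford, 2003]. We know of no earlier hardness result beyond the first level for group, corner or intersection cuts.

### 1.2 The Polynomial Hierarchy

The class $\Sigma_2^P$ consists of the questions of the form $\exists z\,\forall y$ followed by a polynomial-time predicate, with $z$ and $y$ of polynomial length [Stockmeyer, 1977]. We call it $\Sigma_2^P$-*hard to distinguish* two cases if a polynomial-time reduction maps the YES-instances of a $\Sigma_2^P$-complete problem to the first case and the NO-instances to the second. The distinction is *in $co\text{-}NP$* if some $NP$ language contains all instances of the second case and none of the first. If both statements hold, then $NP=co\text{-}NP$ and the hierarchy collapses to its first level.

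The bilevel view of separation was applied to rank inequalities for stable sets by Coniglio and Gualandi [2022]. Grüne and Wulf [2023] gave general $\Sigma_2^P$-completeness theorems for interdiction and robust problems. Closer to our proofs, Liberatore [2005] showed that finding small unsatisfiable subformulas is $\Sigma_2^P$-complete. Umans [1999] and Ta-Shma et al. [2007] obtained polynomial gaps for succinct covering problems, and our Lemma 1 is a version of their result.

### 1.3 Overview

Section 2 defines the classes of cuts and describes their bilevel structure. Section 3 states the two hardness theorems, derives their consequences, and shows that their exponents cannot be raised. The hardness proofs occupy Section 4, and Section 5 concludes.

## 2 Cuts from Relaxations and Bilevel Programming

### 2.1 Classes of Valid Inequalities

A *basis* $B$ is a set of $n$ linearly independent rows of $Ax\ge b$. Its slacks $s=A_Bx-b_B$ are the nonbasic variables, and its *tableau* is the system $x=A_B^{-1}(b_B+s)$. The basis is *feasible* if $A_B^{-1}b_B\in\mathcal P$. It is *optimal* if, in addition, all reduced costs are nonnegative.

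**Definition 1** *An inequality $\alpha^\top x\ge\beta$ is*

- *a* group cut *if, for some feasible basis $B$ and some index $i$, it is valid for the one-row relaxation*
$$\mathcal R(B,i)=\{x\in\mathbb R^n\mid A_Bx-b_B\in\mathbb Z^n_+,\ x_i\in\mathbb Z\};$$
- *a* corner cut *if, for some basis $B$, it is valid for $\{x\in\mathbb Z^n\mid A_Bx\ge b_B\}$;*
- *a* $k$-row cut *if it is valid for $\mathcal Q\cap\mathbb Z^n$, where $\mathcal Q\supseteq\mathcal P$ is any polyhedron defined by at most $k$ inequalities;*
- *a* $k$-sparse cut *if it is valid for $\mathcal P_I$ and $\alpha$ has at most $k$ nonzero entries.*

The set $\mathcal R(B,i)$ is Gomory's cyclic group relaxation of the tableau row of $x_i$. Every group cut is a corner cut, and every corner cut is an $n$-row cut.

The inequalities defining $\mathcal Q$ need not be rows of $A$, which makes $k$-row cuts a large class. Chvátal–Gomory cuts are 1-row cuts, and split cuts are 2-row cuts. Cuts valid for the 0/1 solutions of $r$ aggregated constraints are $(2n+r)$-row cuts. Cuts from any number of rows of a tableau are $3n$-row cuts, even when all variable bounds are taken into account.

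The *closure* $\mathcal P_{\mathcal C}$ of a class $\mathcal C$ is the set of points of $\mathcal P$ that satisfy all members of $\mathcal C$. The *separation problem* for $\mathcal C$ asks, given $A$, $b$ and a rational $\hat x\in\mathcal P$, whether $\hat x\notin\mathcal P_{\mathcal C}$.

An *intersection cut* is derived from a basis and a convex subset of $\mathbb R^n$ whose interior contains the basic solution but no integer point. Every intersection cut is a corner cut, and every nontrivial facet of a corner polyhedron is an intersection cut [Conforti et al., 2010]. The two classes therefore have the same closure.

### 2.2 Bilevel Formulation

For corner cuts, the search for a violated inequality reads

$$\min_{B,\ \|\alpha\|_1=1}\ \alpha^\top\hat x-\beta\qquad\text{subject to}\qquad \beta=\min\{\alpha^\top x\mid A_Bx\ge b_B,\ x\in\mathbb Z^n\}.$$

The follower solves a group problem and wants $\beta$ small, while the leader wants it large. Neither of the two simplifications identified by Lodi et al. [2014] applies. The formulation does suggest an upper bound.

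**Proposition 1** *The separation problems for group cuts, corner cuts, intersection cuts and $k$-sparse cuts belong to $\Sigma_2^P$.*

**Proof.** Guess the basis and the row, or the support. In the first three cases the convex hull of the relaxation is, in suitable coordinates, the integer hull of a rational polyhedron of polynomial size. In the last case we use the projection of $\mathcal P_I$ onto the support, which is a 0/1 polytope. Each of these sets is described by inequalities of polynomial size [Schrijver, 1986, Chapter 17]. Guess one that $\hat x$ violates. Its validity is a $co\text{-}NP$ statement, because integer feasibility is in $NP$. ■

## 3 Main Results

### 3.1 Finding a Violated Cut

**Theorem 1** *Fix $\varepsilon\in(0,1)$. Given the constraints of a program (1), with coefficients bounded by a polynomial in $n$, and a point $\hat x\in\mathcal P$, it is $\Sigma_2^P$-hard to distinguish the following cases.*

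- *YES: $\hat x$ violates a group cut, and it also violates an $n^{\varepsilon}$-sparse cut.*
- *NO: $\hat x$ satisfies all $n^{3-\varepsilon}$-row cuts and all $n^{1-\varepsilon}$-sparse cuts.*

The proof is postponed to Section 4. The distance between the two cases allows one reduction to serve for many classes.

**Corollary 1** *Fix $\varepsilon\in(0,1)$. Let $\mathcal C$ be a class such that, for all programs (1) with $n$ sufficiently large,*

1. *the members of $\mathcal C$, together with $Ax\ge b$, imply all group cuts or imply all $n^\varepsilon$-sparse cuts, and*
2. *each member of $\mathcal C$ is an $n^{3-\varepsilon}$-row cut or an $n^{1-\varepsilon}$-sparse cut.*

*Then separation for $\mathcal C$ is $\Sigma_2^P$-hard. It has no single-level mixed integer linear reformulation computable in polynomial time, unless $NP=co\text{-}NP$.*

*In particular, separation is $\Sigma_2^P$-complete for group cuts, corner cuts and intersection cuts. It is also $\Sigma_2^P$-complete for $k(n)$-sparse cuts whenever $k(n)$ is computable in polynomial time and $n^\varepsilon\le k(n)\le n^{1-\varepsilon}$.*

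**Proof.** The reduction in Section 4 allows $n$ to exceed any given constant. We have $\hat x\notin\mathcal P_{\mathcal C}$ in the YES case by condition 1, and $\hat x\in\mathcal P_{\mathcal C}$ in the NO case by condition 2. A single-level reformulation would place the problem in $NP$ and give $\Sigma_2^P=NP$. Completeness follows from Proposition 1. ■

A standard response to a hard separation problem is to separate a larger class instead. Theorem 1 limits this approach. Suppose a polynomial-time algorithm, with unrestricted access to an integer programming solver, always returns a violated $n^{3-\varepsilon}$-row cut when a violated group cut exists, and never returns anything but such a cut. Then $\Sigma_2^P=P^{NP}$.

### 3.2 Closing the Integrality Gap

Computational studies usually report the fraction of the gap $z_{IP}-z_{LP}$ that a class closes. Almost nothing about this fraction can be predicted in the worst case, even when the integer program has already been solved.

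**Theorem 2** *Fix $\varepsilon\in(0,1)$. Given a program (1) with coefficients bounded by a polynomial in $n$ and with $z_{LP}<z_{IP}$, together with an optimal integer solution, it is $\Sigma_2^P$-hard to distinguish the following cases.*

- *YES: $c^\top x\ge z_{IP}$ is a group cut from one row of the tableau of an optimal basis.*
- *NO: the minimum of $c^\top x$ over the closure of all $n^{2-\varepsilon}$-row cuts is at most $z_{LP}+(z_{IP}-z_{LP})/n$.*

This proof is also in Section 4. A consequence concerns the original use of the group relaxation as a method for solving integer programs.

**Corollary 2** *It is $\Sigma_2^P$-complete to decide whether a feasible program (1) has an optimal basis whose corner relaxation has value $z_{IP}$.*

**Proof.** Hardness follows from Theorem 2, since a corner is a relaxation with $n$ inequalities. For membership, guess the basis and a feasible solution of (1), and verify in $co\text{-}NP$ that the corner has no better integer point. ■

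### 3.3 The Exponents Are Best Possible

With slightly more rows, both distinctions fall to the first level. The argument uses the familiar relation between fractional covers and random samples, as in Clarkson [1995].

**Theorem 3** *For programs (1), the following two distinctions are in $co\text{-}NP$.*

- *(a) A given inequality is a corner cut, or it is not a $(2n^2+2n)$-row cut.*
- *(b) A given point violates a corner cut, or it satisfies all $(2n^3+2n^2+2n)$-row cuts.*

**Proof.** In (a), put $d=1$ and call a 0/1 point a *witness* if it violates the inequality. In (b), put $d=n+1$ and call a set of at most $d$ points of $\{0,1\}^n$ a *witness* if its convex hull contains the given point. A witness violates a row if one of its points does.

The certificate is a probability distribution on witnesses under which each row of $Ax\ge b$ is violated with probability at most $1/(2n)$. If such a distribution exists, then any $n$ rows are satisfied by some witness, which rules out the first case.

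Now assume the second case. Any $2dn^2$ rows together with the $2n$ bounds are then satisfied by some witness; in (b) this uses Carathéodory's theorem. Let $\lambda$ be any probability distribution on the rows. Call a 0/1 point *heavy* if the rows it violates have $\lambda$-weight at least $1/(2dn)$. Draw $2dn^2$ rows independently from $\lambda$. A heavy point satisfies all of them with probability at most $e^{-n}<2^{-n}$, so some sample excludes every heavy point. A witness satisfying that sample violates rows of total weight less than $1/(2n)$.

As $\lambda$ was arbitrary, the minimax theorem gives the required distribution on witnesses. A basic solution of the corresponding linear system uses at most $m+1$ witnesses and has polynomial size, so it can be checked in polynomial time. ■

Hence, unless $NP=co\text{-}NP$, one cannot replace $n^{3-\varepsilon}$ by $2n^3+2n^2+2n$ in Theorem 1, or $n^{2-\varepsilon}$ by $2n^2+2n$ in Theorem 2. Deriving a given inequality and finding an unknown one have different thresholds.

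## 4 Proof of Theorems 1 and 2

We reduce from the following $\Sigma_2^P$-complete problem [Stockmeyer, 1977].

**Problem:** $\exists\forall$-CIRCUIT

**Instance:** A Boolean circuit $\psi(z,y)$ with $z\in\{0,1\}^p$.

**Question:** Is there a $z$ such that $\psi(z,y)=0$ for all $y$?

By adding unused bits to $z$, we may assume that $p$ exceeds any given constant and is at least the number of gates plus the length of $y$. We may also assume that $\varepsilon$ is rational, and we put $\gamma=\varepsilon/6$.

All formulas below are sets of clauses, and $\mathrm{Sat}(G)$ is the set of 0/1 vectors satisfying $G$. We first build formulas in which it is hard to select the right clauses. We then turn the selection of clauses into the selection of a basis.

### 4.1 A Gap for Selecting Variables

The first lemma is essentially due to Umans [1999] and Ta-Shma et al. [2007]. We prove it in the form needed here, using the following expanders.

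**Fact** [Guruswami et al., 2009]. *Fix $\gamma>0$. For all $K'\le N$ there is a bipartite multigraph with $N$ left vertices of degree $D=(\log N)^{O(1)}$ and at most $D^2(K')^{1+\gamma}$ right vertices, in which any $K'$ left vertices have at least $K'D/2$ neighbors. Neighbors are computable in time $(\log N)^{O(1)}$. The constants depend only on $\gamma$.*

**Lemma 1** *From $\psi$ one can compute in polynomial time an integer $K\ge p$, a set $U$ with $|U|>K$, and a formula $\Phi$ with at most $K^{1+2\gamma}$ variables and at most $K^{1+2\gamma}$ clauses. The variables include $X_\sigma$ for $\sigma\in U$. With $X=\{\sigma\mid X_\sigma=1\}$, the following hold.*

- *(a) Every satisfying assignment has $|X|\le K$.*
- *(b) If the answer is YES, there is a nonempty $S\subseteq U$ with $|S|\le K^\gamma$ such that no satisfying assignment has $X\supseteq S$.*
- *(c) If the answer is NO, every subset of $U$ with at most $K$ elements is the set $X$ of some satisfying assignment.*

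**Proof.** Let $K$ be a fixed power of $p$, chosen below. Apply the Fact with $N=2^{p+1}$ and $K'=3K$, and let $U$ be the right side. Regard the binary strings $w$ of length at most $p$ as distinct left vertices, with neighborhoods $\Gamma(w)$. Any $3K$ strings have more than $K$ neighbors. Thus $|U|>K$, and if $|X|\le K$, then fewer than $3K$ strings satisfy $\Gamma(w)\subseteq X$.

Consider a circuit that reads $X$, a list $\mathcal T$ of at most $3K$ strings, and a vector $y_z$ for each $z\in\mathcal T$ of length $p$. It accepts if three conditions hold.

1. $|X|\le K$.
2. If $w$ is the empty string, or extends a member of $\mathcal T$ of length less than $p$ by one bit, and $\Gamma(w)\subseteq X$, then $w\in\mathcal T$.
3. $\psi(z,y_z)=1$ for every $z\in\mathcal T$ of length $p$.

The circuit evaluates $\Gamma$ and $\psi$ a total of $O(K)$ times, and makes $Kp^{O(1)}$ membership queries to $X$ and $\mathcal T$. All queries can be answered together by sorting them with the table entries in a sorting network [Batcher, 1968] and scanning the result. The size is therefore $(|U|+K)p^{O(1)}$.

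Introducing a variable for each gate gives a formula $\Phi$ with at most $K^{1+\gamma}p^{c_0}$ variables and clauses, where $c_0$ depends only on $\gamma$. Increase $c_0$ so that $(p+1)D\le p^{c_0}$, and set $K=p^{\lceil c_0/\gamma\rceil}$. This gives the size bounds, and (a) is condition 1.

For (b), let $z$ certify the answer YES, and let $S$ be the union of $\Gamma(w)$ over the $p+1$ prefixes $w$ of $z$. If $X\supseteq S$, condition 2 forces these prefixes into $\mathcal T$ one after another. Condition 3 then fails at $z$.

For (c), let $\mathcal T$ consist of all strings $w$ with $\Gamma(w)\subseteq X$. The vectors $y_z$ exist because the answer is NO. ■

### 4.2 Gaps for Selecting Clauses

In the next two formulas many clauses share a single copy of $\Phi$. This raises the number of clauses needed in the NO case far above the number of variables.

The formula $G_2$ consists of $\Phi$, the clause $h_1\vee\dots\vee h_K$ on new variables, and the *optional* clauses

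$$\neg h_i\vee X_\sigma\qquad(1\le i\le K,\ \sigma\in U).$$

**Lemma 2** *The formula $G_2$ is unsatisfiable. If the answer is YES, it has an unsatisfiable subset of at most $5K^{1+2\gamma}$ clauses. If the answer is NO, any $K^2$ of its clauses are satisfiable.*

**Proof.** The whole formula forces $X=U$, contrary to Lemma 1(a).

In the YES case, keep the non-optional clauses and the optional clauses with $\sigma\in S$. They force $X\supseteq S$, contrary to Lemma 1(b).

In the NO case, some index $i$ occurs in at most $K$ of the given optional clauses. Set $h_i=1$ and all other $h_{i'}=0$. Let $X$ consist of the elements $\sigma$ in those clauses, and extend by Lemma 1(c). ■

The formula $G_3$ has further variables $g_\rho$ and $o_\rho$ for $\rho\in U$, and one variable $o_0$. It consists of $\Phi$, the clause $h_1\vee\dots\vee h_K$, the clauses

$$\neg o_\rho\vee g_\rho\vee o_0,\qquad \neg o_\rho\vee g_\rho\vee X_\rho\qquad(\rho\in U),\tag{2}$$

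and the *optional* clauses

$$\neg g_\rho\vee\neg h_i\vee X_\sigma\qquad(\rho,\sigma\in U,\ 1\le i\le K).\tag{3}$$

Call $o_0$ and the $o_\rho$ *visible*, and all other variables *hidden*. For $G'\subseteq G_3$, let $V(G')$ be the projection of $\mathrm{conv}\,\mathrm{Sat}(G')$ onto the visible variables. Let $\hat o$ be the vector whose $|U|+1$ entries all equal $1/(|U|+1)$.

**Lemma 3** *If the answer is YES, there is a $G'\subseteq G_3$ with at most $5K^{1+2\gamma}$ clauses such that $V(G')$ satisfies*

$$\sum_{\rho\in S}o_\rho\le(|S|-1)\,o_0,\tag{4}$$

*an inequality that $\hat o$ violates.*

**Proof.** Keep all non-optional clauses, and the clauses (3) with $\rho,\sigma\in S$. Their number is at most $K^{1+2\gamma}+1+2|U|+K|S|^2\le5K^{1+2\gamma}$.

Consider a satisfying assignment. If $g_\rho=1$ for some $\rho\in S$, then (3) forces $X\supseteq S$, which is impossible. So (2) gives $o_\rho\le o_0$ and $o_\rho\le X_\rho$ for all $\rho\in S$. At least one of these $X_\rho$ is zero, and (4) follows. The vector $\hat o$ violates (4) because its entries are equal and positive. ■

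**Lemma 4** *If the answer is NO, the following hold.*

- *(a) $\hat o\in V(G')$ for every $G'\subseteq G_3$ with at most $K^3$ clauses.*
- *(b) For every $W\subseteq U$ with $|W|\le K$, some point of $V(G_3)$ agrees with $\hat o$ on $o_0$ and on all $o_\rho$ with $\rho\in W$.*

**Proof.** We describe three kinds of assignments. Variables $o$, $g$, $h$ that are not mentioned are zero, and the remaining variables of $\Phi$ are set by Lemma 1(c).

- For $|W|\le K$, the assignment $\xi^W$ has $X=W$, $h_1=1$, $o_0=1$, and $o_\rho=1$ for $\rho\in W$. It satisfies $G_3$.
- The assignment $\xi^{\mathrm{null}}$ has $X=\emptyset$ and $h_1=1$. It satisfies $G_3$.
- Suppose that $G'$ contains at most $K$ clauses (3) with a given pair $(\rho,i)$. The assignment $\xi^{\rho,i}$ has $o_\rho=g_\rho=h_i=1$, and $X$ is the set of elements $\sigma$ in those clauses. It satisfies $G'$.

For (b), combine $\xi^W$ with weight $1/(|U|+1)$ and $\xi^{\mathrm{null}}$ with the remaining weight.

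For (a), call $\rho$ *blocked* if, for every $i$, the set $G'$ contains more than $K$ clauses (3) with the pair $(\rho,i)$. Each blocked element accounts for more than $K^2$ clauses, so the set $W$ of blocked elements has $|W|\le K$. Take the following $|U|+1$ assignments: $\xi^W$, one copy of $\xi^{\mathrm{null}}$ for each blocked $\rho$, and a suitable $\xi^{\rho,i}$ for each other $\rho$. Each visible variable equals 1 in exactly one of them, so their average projects to $\hat o$. ■

The hidden coordinates of this average depend on $G'$. We remove that dependence with the usual complementation trick. Let $G$ be $G_2$ or $G_3$, where all variables of $G_2$ count as hidden. Introduce a new variable $r$, and for $G'\subseteq G$ put

$$(G')^{\pm}=\{\,r\vee C,\ \ \neg r\vee\tilde C\ \mid\ C\in G'\,\},$$

where $\tilde C$ arises from $C$ by negating its hidden literals.

**Lemma 5** *The satisfying assignments of $G'$ and of $(G')^\pm$ have the same visible parts. If $o$ is the visible part of a point of $\mathrm{conv}\,\mathrm{Sat}(G')$, then extending $o$ by $1/2$ in all other coordinates gives a point of $\mathrm{conv}\,\mathrm{Sat}((G')^\pm)$.*

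**Proof.** Each satisfying assignment of $G'$ gives two of $(G')^\pm$. One has $r=0$ and is otherwise unchanged. The other has $r=1$ and all hidden variables complemented. Every satisfying assignment of $(G')^\pm$ arises in this way, and the average of such a pair is $1/2$ outside the visible coordinates. ■

### 4.3 From Clauses to Bases

Let $F=G^\pm$. Add unused hidden variables so that $F$ has exactly $\nu=\lceil10K^{1+2\gamma}\rceil$ variables, and put

$$n=4\nu+1,\qquad M=\nu|F|+1,\qquad\delta=\frac1{\nu n},\qquad\theta=\frac{\delta}{2\nu M},\qquad q=1+\frac2\theta .$$

The program has a variable $x_\ell$ for each of the $2\nu$ literals, a variable $e$, and variables $u_1,\dots,u_{2\nu}$. We write $x_j$ and $\bar x_j$ for the two literal variables of the $j$th Boolean variable, and we set $u_0=0$. Besides the 0/1 bounds, the constraints are

$$x_j+\bar x_j\le1\quad(1\le j\le\nu),\qquad 2u_j\le1\quad(1\le j\le2\nu),\tag{5}$$

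$$x_j+\bar x_j+qu_j+u_{j-1}\ge1\qquad(1\le j\le\nu),\tag{6}$$

$$M\Big(e+\sum_{\ell\in C}x_\ell\Big)+qu_j+u_{j-1}\ge1\qquad(\nu<j\le2\nu,\ C\in F).\tag{7}$$

Put $\theta_j=1-\delta$ for $j\le\nu$ and $\theta_j=\theta$ for $j>\nu$. The objective is

$$f=\sum_\ell x_\ell+e+\sum_{j=1}^{2\nu}\theta_j\,(qu_j+u_{j-1}).$$

Since $|F|=O(\nu^3)$, the constraints and the scaled objective $f/\theta$ have integer coefficients bounded by a polynomial in $n$.

For $\xi\in[0,1]^\nu$, let $\iota(\xi)$ be the point with $x_j=\xi_j$, $\bar x_j=1-\xi_j$, $e=0$ and $u=0$. The map $\iota$ is affine and injective, and $f(\iota(\xi))=\nu$.

By (5)–(7), the integer points of $\mathcal P$ are exactly the points with $u=0$ in which $x$ encodes a truth assignment, and either $e=1$ or this assignment satisfies $F$.

Let $F'\subseteq F$ be nonempty with at most $\nu$ clauses. List them as $C_{\nu+1},\dots,C_{2\nu}$, with repetitions if necessary. Let $B(F')$ consist of the bounds $x_\ell\ge0$ and $e\ge0$, the rows (6), and for each $j>\nu$ the row (7) belonging to $(j,C_j)$. These $n$ rows are triangular in $u$, so they form a basis.

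**Lemma 6** *The basis $B(F')$ is optimal for $f$, and $z_{LP}=(1-\delta+\theta)\nu$. Let $\mathcal R$ be the one-row relaxation for this basis and the variable $u_{2\nu}$. Then $\mathcal R$ is the set of integer points of the corner. Each point of $\mathcal R$ either has $f\ge\nu+1$ or equals $\iota(\xi)$ for some $\xi\in\mathrm{Sat}(F')$.*

**Proof.** Write the $j$th chosen row among (6) and (7) as

$$qu_j+u_{j-1}=t_j+1-L_j,\tag{8}$$

where $t_j$ is its slack and $L_j$ collects its terms in $x$ and $e$. The nonbasic variables are $x$, $e$ and $t$.

The basic solution has $x=0$, $e=0$ and $u_j=(1-u_{j-1})/q\in[0,1/q]$. It satisfies the bounds and (5), and it satisfies all rows (6) and (7) with equality. So the basis is feasible.

Put $Y=\sum_\ell x_\ell+e$ and $z_0=\sum_j\theta_j=(1-\delta+\theta)\nu$. For $x,e,t\ge0$ we have $0\le L_j\le MY$, and therefore

$$\sum_j\theta_jL_j\le(1-\delta)Y+\nu\theta MY=(1-\delta/2)Y .$$

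Substituting (8) into $f$ gives

$$f=z_0+Y-\sum_j\theta_jL_j+\sum_j\theta_jt_j\ \ge\ z_0+\frac\delta2\,Y+\theta\sum_jt_j.\tag{9}$$

Thus all reduced costs are positive, the basis is optimal, and $z_{LP}=z_0$.

At a point of $\mathcal R$, the values $x$, $e$, $t$ and $u_{2\nu}$ are integers. Applying (8) for $j=2\nu,\dots,2$ shows that all $u_j$ are integers. Hence $\mathcal R$ is the set of integer points of the corner.

Suppose that such a point has $f<\nu+1$. Since $\nu+1-z_0\le1+\delta\nu\le2$, inequality (9) gives $Y<4/\delta$ and $t_j<2/\theta$. It follows that $0\le L_j<4M/\delta\le2/\theta$, so the right-hand side of (8) lies strictly between $-q$ and $q$. Starting from $u_0=0$, induction on $j$ gives $u=0$.

Now $f=Y$ is an integer, so $Y\le\nu$. Rows (6) force $x_j+\bar x_j=1$ for all $j$, and $e=0$. The chosen rows (7) then say that the encoded assignment satisfies $F'$. ■

The next lemma shows that aggregating rows gains nothing over selecting clauses.

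**Lemma 7** *If $\mathcal Q\supseteq\mathcal P$ is defined by at most $k$ inequalities, then there is an $F'\subseteq F$ with $|F'|\le k$ and $\iota(\mathrm{Sat}(F'))\subseteq\mathcal Q$.*

**Proof.** Consider one inequality of $\mathcal Q$. As $\mathcal P\ne\emptyset$, Farkas' lemma shows that it is implied by a nonnegative combination of the constraints of $\mathcal P$. Among the $M-1$ rows (7), choose one with the largest multiplier $\lambda^*$, and put its clause into $F'$.

Let $\xi\in\{0,1\}^\nu$ satisfy this clause. At $\iota(\xi)$, the bounds and the rows (5) and (6) hold. The chosen row has slack at least $M-1$, and every other row (7) has slack at least $-1$. The combination therefore has slack at least $\lambda^*(M-1)-\lambda^*(M-2)\ge0$. Repeating this for each inequality of $\mathcal Q$ gives $F'$. ■

### 4.4 The Final Steps

We have $K\le n=O(K^{1+\varepsilon/3})$, and $(1+\varepsilon/3)(d-\varepsilon)<d$ for $d=1,2,3$. Since $K$ is as large as we wish,

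$$n^{1-\varepsilon}\le K,\qquad n^{2-\varepsilon}\le K^2,\qquad n^{3-\varepsilon}\le K^3,\qquad K^\gamma+2\le n^\varepsilon .$$

Note also that any $k$ clauses of $F=G^\pm$ are contained in $(G')^\pm$ for some $G'\subseteq G$ with $|G'|\le k$.

**Proof of Theorem 1.** Take $G=G_3$. Let $\hat\xi$ extend $\hat o$ by $1/2$ in all other coordinates, and put $\hat x=\iota(\hat\xi)$. Every clause of $F$ contains $r$ or $\neg r$, and $M\ge2$, so $\hat x\in\mathcal P$.

Suppose that the answer is YES. Take $G'$ from Lemma 3 and put $F'=(G')^\pm$, which has at most $\nu$ clauses. By Lemma 5, all of $\mathrm{Sat}(F')$ satisfies (4), so $\hat\xi\notin\mathrm{conv}\,\mathrm{Sat}(F')$.

Since $f(\hat x)=\nu$, Lemma 6 shows that a convex combination of points of $\mathcal R$ equal to $\hat x$ could only use points of $\iota(\mathrm{Sat}(F'))$. Hence $\hat x\notin\mathrm{conv}\,\mathcal R$. This set is a polyhedron, being the integer hull of a rational polyhedron, so $\hat x$ violates a group cut.

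The description of the integer points of $\mathcal P$ also shows that

$$\sum_{\rho\in S}x_{o_\rho}\le(|S|-1)\,x_{o_0}+|S|\,e$$

is valid for $\mathcal P_I$. It is violated by $\hat x$ and has at most $K^\gamma+2\le n^\varepsilon$ nonzero coefficients.

Suppose that the answer is NO. Let $\mathcal Q\supseteq\mathcal P$ be defined by at most $n^{3-\varepsilon}$ inequalities, and take $F'$ from Lemma 7. Lemmas 4(a) and 5 give $\hat\xi\in\mathrm{conv}\,\mathrm{Sat}(F')$. Therefore $\hat x\in\mathrm{conv}(\mathcal Q\cap\mathbb Z^n)$, and $\hat x$ satisfies all $n^{3-\varepsilon}$-row cuts.

Finally, consider an $n^{1-\varepsilon}$-sparse cut. Let $W$ be the set of $\rho\in U$ for which a literal variable of $o_\rho$ lies in its support, so that $|W|\le K$. Lemmas 4(b) and 5 give a point of $\iota(\mathrm{conv}\,\mathrm{Sat}(F))\subseteq\mathcal P_I$ that agrees with $\hat x$ on the support. Hence $\hat x$ satisfies the cut. ■

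**Proof of Theorem 2.** Take $G=G_2$. We state objective values in terms of $f$, as scaling by $1/\theta$ affects neither case. By Lemmas 2 and 5, the formula $F$ is unsatisfiable. Hence $z_{IP}=\nu+1$, and any truth assignment together with $e=1$ and $u=0$ is an optimal solution. By Lemma 6,

$$z_{IP}-z_{LP}\ge1\qquad\text{and}\qquad\nu-z_{LP}\le\delta\nu=1/n.\tag{10}$$

If the answer is YES, Lemmas 2 and 5 give an unsatisfiable $F'\subseteq F$ with at most $\nu$ clauses. By Lemma 6, the inequality $f\ge\nu+1$ is a group cut from the row of $u_{2\nu}$ in the optimal basis $B(F')$.

If the answer is NO, Lemmas 2 and 5 show that $(\tfrac12,\dots,\tfrac12)\in\mathrm{conv}\,\mathrm{Sat}(F')$ for every $F'\subseteq F$ with at most $K^2$ clauses. By Lemma 7, the point $\iota(\tfrac12,\dots,\tfrac12)$ lies in the closure of all $n^{2-\varepsilon}$-row cuts. Its objective value is $\nu$, and (10) completes the proof. ■

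## 5 Conclusions

Separation at the second level of the polynomial hierarchy is a feature of the classical general-purpose cuts. Passing from the Gomory mixed-integer cut of a tableau row to all group cuts of that row already produces it. It persists for every larger class made up of cuts from relaxations with $n^{3-\varepsilon}$ inequalities. On the same programs, separation over the integer hull remains at the first level.

These are worst-case results, and the hard programs have a highly degenerate optimal vertex. They also concern a single round of cuts. It would be interesting to know whether the NO case can be made to survive many rounds, and whether a similar interval of hard classes exists when the restriction is placed on the disjunction instead of the relaxation.
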